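\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathcal K_A}
\newcommand{\hK}{\widehat{\mathcal K}_A}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calN}{\mathcal N}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\wh}{\widehat}
\newcommand{\bl}{\bar\ell}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
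\DeclareMathOperator{\re}{Re}

\title[Sharp $L^\infty$-error bounds for kEDMD without invariance]{Sharp $L^\infty$-error bounds for kernel extended dynamic mode decomposition without Koopman invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
K\"ohne, Philipp, Schaller, Schiela, and Worthmann showed that kernel EDMD with the Wendland function $\phi_{d,k}$ approximates the Koopman operator of a diffeomorphism in $\R^d$ with uniform error $O(h^{k+1/2})$, where $h$ is the fill distance. For $k\ge1$ we remove all invertibility assumptions, so that the native space need no longer be Koopman invariant. For quasi-uniform centers and every map with the Sobolev regularity of the native space, the error is $O(h^{k+1/2-\lfloor (d-1)/2\rfloor})$, and a quadratic map attains this order. In particular, the full rate holds for all such maps in the plane. It also holds for maps of corank at most one in every even dimension. More generally, we determine the exact worst-case interior rate for every corank and every Wendland function $\phi_{D,k}$ with $D\ge d$. These functions all generate the same native space, but they guarantee the full interior rate for all maps if and only if $D\ge 2d-2$.
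\end{abstract}
\maketitle

\noindent\textbf{Mathematics subject classifications (2020).} 37M99, 41A05, 41A25, 47B33, 65D12

\section{Introduction}
The Koopman operator $\K f=f\circ A$ describes a nonlinear map $A:\Omega_X\to\Omega_Y$ through its linear action on observables $f$. Kernel extended dynamic mode decomposition (kEDMD, \cite{WRK}) estimates this operator from snapshots $(x_i,A(x_i))$. Its prediction $\hK f$ is the kernel interpolant of the values $f(A(x_i))$ at the centers $x_i$.

Probabilistic $L^2$-bounds for kernel approximations of $\K$ were given in \cite{PSWPN}. Uniform bounds are due to K\"ohne, Philipp, Schaller, Schiela, and Worthmann \cite[Theorem~5.2]{KPSSW}. For the Wendland function $\phi_{d,k}$, whose native space $\calN$ is $H^\sigma$ with $\sigma=k+(d+1)/2$, they proved
\begin{equation}\label{eq:old}
\|\K-\hK\|_{\calN(\Omega_Y)\to C_b(\Omega_X)}\le Ch^{k+1/2},
\end{equation}
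provided that $A\in C_b^{\lceil\sigma\rceil}$ is a diffeomorphism with $\inf|\det DA|>0$. This analysis has since been extended to regularized regression and control \cite{BPSW} and to Sobolev-type Banach spaces \cite{Tang}; see also the survey \cite{MCWLL}. To our knowledge, all uniform bounds in this line of work rest on the invariance $\K\calN(\Omega_Y)\subset\calN(\Omega_X)$, a property studied systematically in \cite{CMPSW}. Invariance already fails for the fold $A(x)=(x_1,x_2^2)$, see Remark~\ref{rem:fold}, and folds are the typical singularities of non-invertible dynamics.

Interpolation theory offers two routes out of the native space. The estimates in \cite{NWW06} apply to rougher functions, but lose one power of $h$ for each missing derivative. Alternatively, one may use Lebesgue constants. These are known to be bounded for particular kernels on closed manifolds \cite{HNW}, on domains with additional exterior centers \cite{HNRW}, and on intervals \cite{EVH}. The general bound that covers Wendland functions, however, is of order $h^{-d/2}$ \cite{DMS}.

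Here we determine what becomes of \eqref{eq:old} for singular maps. We allow any Wendland function $\phi_{D,k}$ with $D\ge d$ and $k\ge1$, and we put $\beta=\lfloor D/2\rfloor-(d-1)/2$. Let $A\in H^\sigma$. Take $c=d-1$, or any smaller $c\in\N_0$ for which $\rank DA\ge d-c$ on $\overline{\Omega_X}$. For quasi-uniform centers, Theorems~\ref{thm:main} and~\ref{thm:sharp} show that the exact worst-case order of the error on compact subsets of $\Omega_X$ is
\begin{equation}\label{eq:new}
h^{\,k+1/2-(c/2-\beta)_+}.
\end{equation}
The upper bound holds up to the boundary of any Lipschitz domain if $c\le1$, and also if $D=d$, which is the kernel of \cite{KPSSW}. Thus, for instance, \eqref{eq:old} is true in the plane without any assumption on the Jacobian. The proof has two ingredients.
\begin{enumerate}
\item[(i)] \emph{A substitute for invariance.} The $H^\sigma$-energy that $\K f$ carries at scale $\ell$ in a ball of radius $R$ is $O((R/\ell)^c)$. With $c=d-1$, this holds for every map (Proposition~\ref{prop:koop}).
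\item[(ii)] \emph{Localization of the interpolation error.} The error at a point depends only weakly on distant oscillations, up to a nonlocal term caused by the edge of the kernel's support (Proposition~\ref{prop:loc}).
\end{enumerate}
The case $c=0$ is included for completeness. There invariance holds, cf.\ \cite{KPSSW,IKT} and, for $d=1$, \cite{IIT}. For $\beta=0$, the upper bound is the one suggested by \cite{NWW06} and the trace theorem. The main new points are the validity for arbitrary maps, the gain of $h^{\min\{\beta,c/2\}}$, and the matching lower bound.

Section~\ref{sec:native} fixes the setting. Sections~\ref{sec:koop} and~\ref{sec:loc} establish (i) and (ii), which are combined in Section~\ref{sec:main}. Section~\ref{sec:sharp} contains the examples that prove sharpness, and Section~\ref{sec:concl} concludes. Two Fourier-analytic lemmas are proved in the appendices.

\subsection*{Notation}
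We write $\wh u(\xi)=\int \mathrm e^{-\mathrm i\xi\cdot y}u(y)\,dy$. For $\tau\ge1$ and $t\in\R$, let
\[
\jp\xi_\tau=(\tau^2+|\xi|^2)^{1/2},\qquad \|u\|_{t,\tau}^2=(2\pi)^{-d}\int\jp\xi_\tau^{2t}|\wh u(\xi)|^2\,d\xi .
\]
The index $\tau=1$ is omitted. For a measure $\mu$ we put $\mu(u)=\int u\,d\mu$. We fix a smooth radial function $0\le\zeta\le1$ that equals one on $B(0,1/2)$ and has compact support in the open unit ball. Constants hidden in $\lesssim$ and $\asymp$ may depend on the kernel, the domains, the map $A$, and a boundary distance $\delta$ where one is specified. They never depend on the centers, the observable, the evaluation point, or the scale parameters.

\section{Native spaces and kernel EDMD}\label{sec:native}
Throughout, $d,k\ge1$ and $D\ge d$ are integers, $\Omega=\Omega_X$ and $\Omega_Y$ are bounded Lipschitz domains in $\R^d$, and
\[
s=k+\tfrac12,\qquad \sigma=s+\tfrac d2,\qquad m=\lceil\sigma\rceil,\qquad \beta=\lfloor D/2\rfloor-\tfrac{d-1}2\in\tfrac12\N_0 .
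\]
If $D=d$, then $\beta=0$ in odd and $\beta=1/2$ in even dimensions.

\subsection{Wendland functions and Sobolev spaces}
With $\mathcal I\phi(r)=\int_r^\infty t\phi(t)\,dt$, define
\[
\phi=\phi_{D,k}=\mathcal I^k(1-\cdot)_+^{\lfloor D/2\rfloor+k+1},\qquad \Phi(y)=\phi(|y|),\quad y\in\R^d .
\]
On $[0,1]$, the function $\phi$ is a polynomial whose zero at $1$ has exact order
\begin{equation}\label{eq:kappa}
\kappa=\lfloor D/2\rfloor+2k+1=\sigma+s+\beta-\tfrac12 .
\end{equation}
The next lemma is a form of the known asymptotics of $\wh\Phi$, cf.\ \cite{CH} and \cite[Theorem~1]{BFFP}. A proof is given in Appendix~\ref{app:fourier}.

\begin{lemma}\label{lem:fourier}
We have $\wh\Phi\asymp\jp\xi^{-2\sigma}$, and the following statements hold.
\begin{enumerate}
\item[(a)] $1/\wh\Phi=\Lambda_0+\Lambda_1$, where $|\Lambda_1|\lesssim\jp\xi^{2\sigma-\beta}$ and the inverse Fourier transform of $\Lambda_0$ is, away from the origin, a function bounded by $C|y|^{-d-2\sigma}$.
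\item[(b)] If $\beta>0$, then $|\wh\Phi-a_0\jp\xi^{-2\sigma}|\lesssim\jp\xi^{-2\sigma-1/2}$ for some $a_0>0$.
\end{enumerate}
\end{lemma}

Hence, for every $D$, the native space on $\R^d$ is $H^\sigma(\R^d)$ with the inner product $\jp{u,v}_\Phi=(2\pi)^{-d}\int\wh u\,\overline{\wh v}/\wh\Phi$. The native space $\calN(\Omega_Y)=H^\sigma(\Omega_Y)$ consists of the restrictions, with the quotient norm \cite[Chapter~10]{Wend}.

\subsection{Interpolation and kernel EDMD}
Let $\calX\subset\Omega$ be a finite set of centers, and put
\[
h=h_\calX=\sup_{y\in\Omega}\dist(y,\calX),\qquad q=q_\calX=\min\{|y-z|:y,z\in\calX,\ y\ne z\}.
\]
We always assume $h\le h_0$ for a sufficiently small $h_0\le1/2$. Since $\Omega$ is connected, $q\le2h$. A family of sets is \emph{quasi-uniform} if $h/q$ is bounded. For any function $g$ on $\Omega$, let $S_\calX g$ be its interpolant on $\calX$ from the span of the $\Phi(\cdot-y)$, $y\in\calX$. As in \cite[Section~3.2]{KPSSW}, the kEDMD approximants are
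\[
\hK=S_\calX\K,\qquad \hK^\calY=S_\calX\K S_\calY,
\]
where $\calY\subset\Omega_Y$ is a second set of centers.

Let $Z=\{v\in H^\sigma(\R^d):v|_\calX=0\}$. The sampling inequality \cite[Theorem~2.12]{NWW05} gives
\begin{equation}\label{eq:samp}
\|v\|_{L^2(\Omega)}\lesssim h^\sigma\|v\|_\sigma,\qquad \|v\|_{L^\infty(\Omega)}\lesssim h^s\|v\|_\sigma,\qquad v\in Z.
\end{equation}
Let $\calE v$ be Stein's extension of $v|_\Omega$ \cite[Chapter~VI]{St70}. It satisfies $\|\calE v\|_0\lesssim\|v\|_{L^2(\Omega)}$ and, by interpolation between integer orders, $\|\calE v\|_\sigma\lesssim\|v\|_\sigma$. Therefore
\begin{equation}\label{eq:ext}
\|\calE v\|_{\sigma-t,\tau}\lesssim h^t\|\calE v\|_{\sigma,1/h}\lesssim h^t\|v\|_\sigma,\qquad v\in Z,\quad 0\le t\le\sigma,\quad 1\le\tau\lesssim1/h .
\end{equation}
We call $\eta\in C_c^\infty(\Omega)$ \emph{admissible} if $|\partial^\alpha\eta|\lesssim h^{-|\alpha|}$ for $|\alpha|\le m$. By rescaling, multiplication by such an $\eta$ is uniformly bounded with respect to $\|\cdot\|_{\sigma,1/h}$. As $\eta v=\eta\calE v$, it follows that
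\begin{equation}\label{eq:cut}
\|\eta v\|_{\sigma-t}\lesssim h^t\|v\|_\sigma,\qquad v\in Z,\quad 0\le t\le\sigma .
\end{equation}

For $x\in\Omega$, the \emph{error functional} $e(g)=g(x)-(S_\calX g)(x)$ is the Dirac measure at $x$ minus a measure on $\calX$. The function $G=\Phi*e$ belongs to $Z$, and $e(u)=\jp{G,u}_\Phi$ for $u\in H^\sigma(\R^d)$. Since $\jp{G,G}_\Phi=G(x)$, \eqref{eq:samp} yields
\begin{equation}\label{eq:power}
\|e\|_{-\sigma}\asymp\|G\|_\sigma\lesssim h^s .
\end{equation}

\section{The Koopman operator at finite resolution}\label{sec:koop}
From now on, $A:\Omega\to\Omega_Y$ has components in $H^\sigma(\Omega)$. We fix an extension to $H^\sigma(\R^d;\R^d)$ and denote it by $A$ as well. Since $s\ge3/2$, the derivative $DA$ is bounded and $1/2$-H\"older continuous on $\R^d$.

\begin{defi}
Let $c\in\{0,\dots,d-1\}$. The map $A$ is of \emph{type $c$} if $c=d-1$, or if $\rank DA\ge d-c$ on $\overline\Omega$.
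\end{defi}

Thus every map is of type $d-1$. The maps in \cite{KPSSW} are of type $0$.

\begin{remark}\label{rem:fold}
Invariance can fail for maps of type $1$. Let $A(x)=(x_1,x_2^2)$ on $(-1,1)^2$ and $f_t(y)=\zeta(ty_1)\zeta(ty_2)$. As $t\to\infty$, we have $\|f_t\|_\sigma\asymp t^{\sigma-1}$, whereas $\|f_t\circ A\|_{H^\sigma(\Omega)}\gtrsim t^{\sigma-3/4}$. By the closed graph theorem, $\K\calN(\Omega_Y)\not\subset\calN(\Omega)$.
\end{remark}

\subsection{Local polynomial approximation}
The two lemmas of this subsection are standard tools from the theory of Besov spaces, cf.\ \cite{DS}. We include proofs of the versions that we need.

Dyadic cubes $Q$ are half-open, $\ell_Q$ is the side length, and $tQ$ is the closed concentric cube of side $t\ell_Q$. For $n\in\N_0$, let $\calD_n$ be the set of dyadic cubes of side $2^{-n}$ that meet $\Omega$, and put $Q^*=20Q\cap\Omega$. By the cone condition, $7Q\cap\Omega$ contains a ball of radius $\gtrsim\ell_Q$. We denote by $E_M(g,U)$ the error of best uniform approximation of $g$ on $U$ by polynomials of degree at most $M$.

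\begin{lemma}\label{lem:direct}
For $f\in H^\sigma(\R^d)$, put $f_Q=\ell_Q^{-s}E_m(f,20Q)$. Then $\sum_Qf_Q^2\lesssim\|f\|_\sigma^2$, where $Q$ runs through all dyadic cubes in $\R^d$.
\end{lemma}
\begin{proof}
Write $f=\sum_{j\ge0}f_j$, where $\wh f_j$ is the restriction of $\wh f$ to $2^j\le\jp\xi<2^{j+1}$. Fix $n\in\mathbb Z$ and consider $\sum_{\ell_Q=2^{-n}}E_m(f_j,20Q)^2$. For $j\ge n$, Sobolev's embedding on cubes of side $2^{-j}$ bounds this sum by $C2^{jd}\|f_j\|_0^2$. For $j<n$, the Bramble--Hilbert lemma bounds it by $C2^{nd}2^{-2(n-j)(m+1)}\|f_j\|_0^2$. Hence
\[
\Big(\sum_{\ell_Q=2^{-n}}f_Q^2\Big)^{1/2}\lesssim\sum_j2^{-|n-j|}\,2^{j\sigma}\|f_j\|_0,
\]
and Young's inequality completes the proof.
\end{proof}

Let $\ell=2^{-n}$. A \emph{block} of level $n$ with coefficients $\gamma_Q\ge0$ is a sum $u=\sum_Qa_Q$ over a subset of $\calD_n$, where $a_Q$ is smooth and
\[
\supp a_Q\subset3Q,\qquad |\partial^\alpha a_Q|\le\gamma_Q\,\ell^{s-|\alpha|}\quad(|\alpha|\le m+1).
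\]
Its \emph{size} is $[u]=(\sum_Q\gamma_Q^2)^{1/2}$. Bounded overlap and interpolation give
\begin{equation}\label{eq:block}
\|u\|_{t,\tau}\lesssim\ell^{\sigma-t}[u],\qquad 0\le t\le m+1,\quad1\le\tau\lesssim1/\ell .
\end{equation}
For $g\in C_b(\Omega)$, define
\[
\gamma_Q(g)=\|g\|_\infty\quad(Q\in\calD_0),\qquad\gamma_Q(g)=\ell_Q^{-s}E_{m^2}(g,Q^*)\quad(Q\in\calD_n,\ n\ge1).
\]
The degree $m^2$ leaves room for compositions of two polynomials of degree $m$.

\begin{lemma}\label{lem:decomp}
For $g\in C_b(\Omega)$ there are blocks $u_n$ of level $n\in\N_0$ with coefficients $C\gamma_Q(g)$ such that
\[
|g-(u_0+\dots+u_n)|\lesssim2^{-ns}\gamma_Q(g)\quad\text{on }Q\cap\Omega,\qquad Q\in\calD_n .
\]
\end{lemma}
\begin{proof}
Choose smooth $\psi_Q\ge0$ supported in $2Q$, with $|\partial^\alpha\psi_Q|\lesssim\ell_Q^{-|\alpha|}$ and $\sum_{Q\in\calD_n}\psi_Q=1$ on $\Omega$. Let $p_Q$ be a best approximation to $g$ on $7Q\cap\Omega$ of degree at most $m^2$. Put $u_0=\sum_{Q\in\calD_0}\psi_Qp_Q$ and
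\[
u_n=\sum_{Q\in\calD_n}\psi_Q\sum_{Q'\in\calD_{n-1}}\psi_{Q'}(p_Q-p_{Q'}),\qquad n\ge1 .
\]
On $\Omega$ we have $u_0+\dots+u_n=\sum_{Q\in\calD_n}\psi_Qp_Q$, which gives the approximation property. If $\psi_Q\psi_{Q'}\ne0$, then $7Q\subset7Q'\subset20Q$. Hence $|p_Q-p_{Q'}|\le2E_{m^2}(g,Q^*)$ on $7Q\cap\Omega$. This set contains a ball of radius $\gtrsim\ell_Q$, so the equivalence of norms on polynomials gives the required derivative bounds on $2Q$. For $u_0$, use $|p_Q|\le2\|g\|_\infty$ on $7Q\cap\Omega$.
\end{proof}

\subsection{A substitute for invariance}

\begin{proposition}\label{prop:koop}
Let $A$ be of type $c$, let $\|f\|_{\calN(\Omega_Y)}\le1$, and put $g=\K f$. For every $n\in\N_0$ and every ball $B$ of radius $R\ge2^{-n}$,
\begin{equation}\label{eq:energy}
\sum_{Q\in\calD_n,\ Q\subset B}\gamma_Q(g)^2\lesssim(2^nR)^c .
\end{equation}
In particular, $\gamma_Q(g)\lesssim1$. If $c=0$, then also $\sum_n\sum_{Q\in\calD_n}\gamma_Q(g)^2\lesssim1$.
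\end{proposition}
\begin{proof}
Extend $f$ so that $\|f\|_\sigma\lesssim1$, and hence $\|f\|_\infty+\|\nabla f\|_\infty\lesssim1$. We may assume $n\ge1$ and $R\lesssim1$. Put $\ell=2^{-n}$. Cubes for which $A$ is constant on $Q^*$ have $\gamma_Q(g)=0$ and are discarded. For every other $Q$, choose a dyadic cube $P=P(Q)$ that meets $A(Q^*)$ and satisfies
\[
\ell_P/2<\diam A(Q^*)\le\ell_P .
\]
Then $A(Q^*)\subset3P$ and $\lambda:=\ell_P/\ell\lesssim1$.

\smallskip\noindent\textbf{Step 1.} A single cube. Let $p$ and $a$ be best approximations of degree at most $m$ to $f$ on $20P$ and to $A$ on $Q^*$, respectively. On $Q^*$ we have $|A-a|\le\ell_P$, so $a(Q^*)\subset5P$. The oscillation of $p$ on $20P$ is $\lesssim\ell_P$, so $|\nabla p|\lesssim1$ there by Markov's inequality. Consequently,
\[
|f\circ A-p\circ a|\lesssim E_m(f,20P)+E_m(A,Q^*)\quad\text{on }Q^* .
\]
As $p\circ a$ has degree at most $m^2$, we obtain, in the notation of Lemma~\ref{lem:direct},
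\begin{equation}\label{eq:onecube}
\gamma_Q(g)\lesssim\lambda^sf_{P(Q)}+A_Q .
\end{equation}

\smallskip\noindent\textbf{Step 2.} Counting. Fix $P$ and let $\calF=\{Q\in\calD_n:Q\subset B,\ P(Q)=P\}$. We claim that
\begin{equation}\label{eq:count}
\#\calF\lesssim\lambda^{-2}(R/\ell)^c .
\end{equation}
There is a number $\eta$ with $\lambda\lesssim\eta\lesssim1$ such that each $Q\in\calF$ has a point $z_Q\in20Q$ and a subspace $V_Q$ of dimension $d-c$ with
\[
|DA(z_Q)v|\ge\eta|v|,\qquad v\in V_Q .
\]
Indeed, if $c=d-1$, this follows with $\eta\asymp\lambda$ from $\diam A(Q^*)>\ell_P/2$ and the mean value inequality. Otherwise it follows with $\eta\asymp1$ from the rank condition and the compactness of $\overline\Omega$. By H\"older continuity, there is $\rho\asymp\eta^2$ such that $|DA-DA(z_Q)|\le\eta/2$ on $B(z_Q,\rho)$. In both cases, $\rho^{-(d-c)}\lesssim\lambda^{-2}$.

If $\rho\le40\sqrt d\,\ell$, then $\#\calF\lesssim(R/\ell)^d\lesssim\rho^{-(d-c)}(R/\ell)^c$, as claimed. Suppose that $\rho>40\sqrt d\,\ell$, and let $U=\bigcup_{Q\in\calF}Q^*$. Then $A(U)\subset3P$, $\diam U\lesssim R$, and $|U|\gtrsim\ell^d\,\#\calF$. If $y,y'\in B(z_Q,\rho)$ and $y-y'\in V_Q$, then $|A(y)-A(y')|\ge\eta|y-y'|/2$. Thus every slice of $U\cap B(z_Q,\rho)$ parallel to $V_Q$ has diameter $\lesssim\ell_P/\eta\lesssim\ell$. By Fubini's theorem,
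\[
|U\cap B(z_Q,\rho)|\lesssim\ell^{d-c}\min\{\rho,R\}^c .
\]
A maximal $\rho/2$-separated subset of the $z_Q$ has $\lesssim(1+R/\rho)^d$ elements, and the balls of radius $\rho$ around them cover $U$. Therefore $\#\calF\lesssim(1+R/\rho)^{d-c}(R/\ell)^c$, which proves \eqref{eq:count}.

\smallskip\noindent\textbf{Step 3.} Summation. Since $2s-2\ge1$, \eqref{eq:onecube} and \eqref{eq:count} bound the left-hand side of \eqref{eq:energy} by a multiple of
\[
(R/\ell)^c\sum_{\ell_P\lesssim\ell}\frac{\ell_P}{\ell}\,f_P^2+\sum_{Q\in\calD_n}A_Q^2 .
\]
Lemma~\ref{lem:direct}, applied to $f$ and to $A$, gives \eqref{eq:energy}. If $c=0$, this expression can also be summed over $n$, because for fixed $P$ the factors $\ell_P/\ell\lesssim1$ form a geometric sequence.
\end{proof}

\section{Localization of the interpolation error}\label{sec:loc}
In this section $d\ge2$, and $e$ is the error functional at $x\in\Omega$. By \eqref{eq:power} and \eqref{eq:block}, every block satisfies $|e(u)|\lesssim h^s[u]$. The next result improves this for blocks that are coarse or far from $x$. No separation of the centers is assumed.

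\begin{proposition}\label{prop:loc}
Let $\beta>0$, and suppose that either
\begin{enumerate}
\item[(I)] $\dist(x,\partial\Omega)\ge2\delta$ with $h\le\delta\le1$, and $\frac12\le b\le\min\{\beta,\sigma\}$, or
\item[(II)] $x\in\Omega$ is arbitrary and $b=\frac12$.
\end{enumerate}
Let $u$ be a block of level $n$, and let $\ell=2^{-n}$, $\bl=\max\{\ell,h\}$, and $i\in\N_0$. If $i\ge1$, assume that $\dist(x,3Q)\ge2^i\bl$ for all cubes $Q$ occurring in $u$. Then
\begin{equation}\label{eq:loc}
|e(u)|\lesssim h^s\,(h/\bl)^{1/8}\big(\bl^{\,b}+2^{-i(b+1/8)}\big)\,[u].
\end{equation}
\end{proposition}

\subsection{Interior points}
Put $\zeta_R=\zeta((\cdot-x)/R)$ and $T(R)=\|(1-\zeta_R)G\|_\sigma$. We estimate this tail by an iteration over annuli. Iterations of this kind are used for Lagrange functions in \cite{HNW,HNRW}, following Matveev. In our situation the inner product is nonlocal.

\begin{lemma}\label{lem:tail}
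Let $\dist(x,\partial\Omega)\ge2\delta$, $h\le R\le\delta\le1$, and $0\le b\le\min\{\beta,\sigma\}$. Then
\begin{equation}\label{eq:tail}
T(R)\lesssim h^s\big(h^b+(h/R)^{2\sigma}\big).
\end{equation}
If $u\in H^\sigma(\R^d)$ vanishes on $B(x,2R)$, then
\begin{equation}\label{eq:far}
|e(u)|\lesssim h^s\big(h^b+(h/R)^{2\sigma}\big)\|u\|_\sigma+h^{s+\sigma}R^{-2\sigma}\|u\|_0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta$ be admissible and supported in $B(x,\delta)$, and let $v\in H^\sigma(\R^d)$ satisfy $\dist(\supp v,\supp\eta)\ge\rho>0$. We first show that
\begin{equation}\label{eq:sep}
|\jp{\eta G,v}_\Phi|\lesssim h^{s+b}\|v\|_\sigma+h^{s+\sigma}\rho^{-2\sigma}\|v\|_{L^2(\Omega)} .
\end{equation}
Split the inner product according to Lemma~\ref{lem:fourier}(a). The part with $\Lambda_1$ is $\lesssim\|\eta G\|_{\sigma-b}\|v\|_\sigma$. By Young's inequality, the part with $\Lambda_0$ is bounded by a multiple of
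\[
\iint\frac{|\eta G(y)||v(z)|}{|y-z|^{d+2\sigma}}\,dy\,dz\lesssim\|\eta G\|_0\big(\rho^{-2\sigma}\|v\|_{L^2(\Omega)}+\delta^{-2\sigma}\|v\|_{L^2(\R^d\setminus\Omega)}\big).
\]
Now \eqref{eq:sep} follows from \eqref{eq:cut}, \eqref{eq:power}, and $b\le\sigma$.

Let $J\ge4$ be an integer to be fixed below, and let $Jh\le R\le\delta$. Put $\Delta=R/(4J)$ and $r_j=R/4+j\Delta$. For $0\le j<J$, choose $\eta_j$ equal to one on $B(x,r_j)$ and supported in $B(x,r_j+\Delta/2)$, with $|\partial^\alpha\eta_j|\lesssim\Delta^{-|\alpha|}$. These cutoffs are admissible, uniformly in $J$. The function $v_j=(1-\eta_j)G$ vanishes on $\calX\cup\{x\}$, so $\jp{G,v_j}_\Phi=0$. For $j\ge1$, insert
\[
G=\eta_{j-1}G+(\eta_j-\eta_{j-1})G+v_j
\]
into this identity and use \eqref{eq:sep} and \eqref{eq:samp}. This gives
\[
\|v_j\|_\sigma\lesssim\|(\eta_j-\eta_{j-1})G\|_\sigma+h^s\big(h^b+(Jh/R)^{2\sigma}\big).
\]
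Moreover, $T(R)=\|(1-\zeta_R)v_j\|_\sigma\lesssim\|v_j\|_\sigma$ by \eqref{eq:cut}.

For any choice of signs, $\omega=\sum_{j=1}^{J-1}\pm(\eta_j-\eta_{j-1})$ is admissible, uniformly in $J$, and $\omega G=\omega(1-\zeta_{R/4})G$. Applying \eqref{eq:cut} and averaging the squared norms over the signs, we get
\[
\sum_{j=1}^{J-1}\|(\eta_j-\eta_{j-1})G\|_\sigma^2\lesssim T(R/4)^2 .
\]
Selecting the smallest summand, we obtain
\[
T(R)\le CJ^{-1/2}\,T(R/4)+Ch^s\big(h^b+(Jh/R)^{2\sigma}\big)
\]
with $C$ independent of $J$. Fix $J$ so that $CJ^{-1/2}\le4^{-2\sigma}/2$. For $h\le R<Jh$, \eqref{eq:tail} follows from \eqref{eq:cut} and \eqref{eq:power}. For larger $R$, it follows by induction.

Finally, write $e(u)=\jp{(1-\zeta_R)G,u}_\Phi+\jp{\zeta_RG,u}_\Phi$. Then \eqref{eq:tail} and \eqref{eq:sep} give \eqref{eq:far}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loc} in case \textup{(I)}]
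Let $[u]=1$. If $i\ge1$, then $2^i\bl\le\diam\Omega$. We apply \eqref{eq:far} with $R=\min\{2^{i-1}\bl,\delta\}\asymp2^i\bl$ and obtain from \eqref{eq:block} that
\[
|e(u)|\lesssim h^s\big(h^b+(h/\bl)^\sigma2^{-2\sigma i}\big).
\]
If $i=0$ and $\ell\le h$, we use $|e(u)|\lesssim h^s$. If $i=0$ and $\ell>h$, then
\[
|e(u)|\lesssim\|\zeta_\delta G\|_{\sigma-1}\|u\|_{\sigma+1}+T(\delta)\|u\|_\sigma\lesssim h^s(h/\ell+h^b).
\]
Each of these bounds implies \eqref{eq:loc}, since $h^b\le(h/\bl)^{1/8}\bl^{\,b}$ and $2\sigma\ge b+1/8$.
\end{proof}

\subsection{Points near the boundary}
Near $\partial\Omega$ the annuli leave the region where \eqref{eq:samp} is available. We therefore compare $\Phi$ with the Mat\'ern kernels $\Psi_\tau$, defined by $\wh\Psi_\tau=\jp\xi_\tau^{-2\sigma}$. Their native norm is $\|\cdot\|_{\sigma,\tau}$, and their error functionals decay on the length scale $1/\tau$. The cost of changing the kernel is controlled by the following regularity estimate, which is proved in Appendix~\ref{app:shift}.

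\begin{lemma}\label{lem:shift}
Let $0<\theta<1/2$. There is $\tau_0\ge1$ such that
\[
\|\mu\|_{-\sigma-\theta,\tau}\lesssim\|w\|_{\sigma-\theta,\tau}
\]
for all $\tau\ge\tau_0$, all finitely supported real measures $\mu$ in $\Omega$, and all $w\in H^{\sigma-\theta}(\R^d)$ with $w=\Psi_\tau*\mu$ on $\Omega$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:loc} in case \textup{(II)}]
Let $[u]=1$. Fix a $\tau_0$ for which Lemma~\ref{lem:shift} holds with both $\theta=1/4$ and $\theta=3/8$. Below, $\theta$ is either of these values and $\tau_0\le\tau\le\tau_0/\bl$. Let $e_\tau$ be the error functional at $x$ for the kernel $\Psi_\tau$. Let $\Psi_\tau*\mu_\tau$ be the corresponding interpolant of $u$, where $\mu_\tau$ is a measure on $\calX$.

\smallskip\noindent\textbf{Step 1.} Weak norms. As in \eqref{eq:power}, $\Psi_\tau*e_\tau\in Z$ and
\[
\|\Psi_\tau*e_\tau\|_\sigma\le\|\Psi_\tau*e_\tau\|_{\sigma,\tau}=\|e_\tau\|_{-\sigma,\tau}\lesssim h^s .
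\]
Interpolation is an orthogonal projection, so $v=\Psi_\tau*\mu_\tau-u\in Z$ satisfies $\|v\|_\sigma\le\|u\|_{\sigma,\tau}\lesssim1$. Apply Lemma~\ref{lem:shift} with $w=\calE(\Psi_\tau*e_\tau)$ and with $w=u+\calE v$. By \eqref{eq:ext} and \eqref{eq:block},
\begin{equation}\label{eq:weak}
\|e_\tau\|_{-\sigma-\theta,\tau}\lesssim h^{s+\theta},\qquad\|\mu_\tau\|_{-\sigma-\theta,\tau}\lesssim\bl^{\,\theta}.
\end{equation}
The kernel $\Psi=\Phi/a_0$ has error functional $e$, and $|\wh\Psi-\wh\Psi_{\tau_0}|\lesssim\jp\xi^{-2\sigma-1/2}$ by Lemma~\ref{lem:fourier}(b). The measure $\nu=e-e_{\tau_0}$ is supported on $\calX$, where $\Psi*e$ and $\Psi_{\tau_0}*e_{\tau_0}$ vanish. Hence
\[
\|\nu\|_{-\sigma}^2\asymp\nu(\Psi*\nu)=\nu\big((\Psi_{\tau_0}-\Psi)*e_{\tau_0}\big)\lesssim\|\nu\|_{-\sigma}\|e_{\tau_0}\|_{-\sigma-1/2}.
\]
Together with \eqref{eq:weak}, this shows that
\begin{equation}\label{eq:weakW}
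\|e\|_{-\sigma-1/4}\le\|\nu\|_{-\sigma}+\|e_{\tau_0}\|_{-\sigma-1/4}\lesssim h^{s+1/4}.
\end{equation}

\smallskip\noindent\textbf{Step 2.} Changing the kernel. Let $e'$ be the error functional at $x$ for another kernel $\Psi'$. Then $e'(u-\Psi_\tau*\mu_\tau)=e_\tau(u)$ and $e'(\Psi'*\mu_\tau)=0$. Thus
\[
e'(u)-e_\tau(u)=e'\big((\Psi_\tau-\Psi')*\mu_\tau\big).
\]
Take $\Psi'=\Psi$ and $\tau=\tau_0$. By \eqref{eq:weak} and \eqref{eq:weakW},
\begin{equation}\label{eq:W-M}
|e(u)-e_{\tau_0}(u)|\lesssim\|e\|_{-\sigma-1/4}\|\mu_{\tau_0}\|_{-\sigma-1/4}\lesssim h^s(h/\bl)^{1/4}\,\bl^{\,1/2}.
\end{equation}
Next take $\Psi'=\Psi_{2\tau}$, where $2\tau\le\tau_0/\bl$. We have
\[
|\wh\Psi_\tau-\wh\Psi_{2\tau}|\lesssim\tau^2\jp\xi_\tau^{-2\sigma-2}\le\tau^{3/4}\jp\xi_\tau^{-2\sigma-3/4},
\]
so \eqref{eq:weak} with $\theta=3/8$ gives $|e_{2\tau}(u)-e_\tau(u)|\lesssim h^s(h\bl\tau^2)^{3/8}$. Summing a geometric series, we obtain
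\begin{equation}\label{eq:M-M}
|e_\tau(u)-e_{\tau_0}(u)|\lesssim h^s(h/\bl)^{3/8}(\bl\tau)^{3/4},\qquad\tau=2^j\tau_0\le\tau_0/\bl .
\end{equation}

\smallskip\noindent\textbf{Step 3.} Exponential decay. We use the conjugation argument of Combes and Thomas \cite{CT}. Let $\eta\in\R^d$ with $|\eta|=\varepsilon_0\tau$, where $0<\varepsilon_0<1$. The Fourier transform of $\mathrm e^{\eta\cdot y}\Psi_\tau(y)$ is $(\jp\xi_\tau^2-|\eta|^2+2\mathrm i\xi\cdot\eta)^{-\sigma}$. If $\varepsilon_0=\varepsilon_0(\sigma)$ is small, its real part is at least $\wh\Psi_\tau/2$. For the measure $\tilde e=\mathrm e^{\eta\cdot(\cdot-x)}e_\tau$, it follows that
\begin{align*}
\tfrac12\|\tilde e\|_{-\sigma,\tau}^2&\le\iint \mathrm e^{\eta\cdot(y-z)}\Psi_\tau(y-z)\,d\tilde e(y)\,d\tilde e(z)\\
&=e_\tau\big(\mathrm e^{2\eta\cdot(\cdot-x)}(\Psi_\tau*e_\tau)\big)=(\Psi_\tau*e_\tau)(x)=\|e_\tau\|_{-\sigma,\tau}^2\lesssim h^{2s}.
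\end{align*}
Let $i\ge1$ and $R=2^i\bl$. Split $u$ into $2d$ blocks $u'$, one for each signed coordinate vector $\omega$, such that the centers $x_Q$ of the cubes in $u'$ satisfy $\omega\cdot(x_Q-x)\ge R/\sqrt d$. Take $\eta=\varepsilon_0\tau\omega$ and put $\varepsilon_1=\varepsilon_0/\sqrt d$. Since $|\eta|\ell\lesssim1$, the function $\mathrm e^{-\eta\cdot(\cdot-x)}u'$ is a block of size $\lesssim\mathrm e^{-\varepsilon_1\tau R}$. Applying $\tilde e$ to it and summing over $\omega$, we find that
\[
|e_\tau(u)|\lesssim h^s\mathrm e^{-\varepsilon_1\tau R}.
\]
This also holds for $i=0$ and $R=\bl$, because then $\tau R\le\tau_0$. On the other hand, $|e_\tau(u)|\lesssim h^s(h/\bl)^{1/4}$. For $\ell\le h$ this is clear, and for $\ell>h$ it follows from \eqref{eq:weak} and \eqref{eq:block}. The geometric mean of the two bounds is
\begin{equation}\label{eq:exp}
|e_\tau(u)|\lesssim h^s(h/\bl)^{1/8}\,\mathrm e^{-\varepsilon_1\tau R/2}.
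\end{equation}

\smallskip\noindent\textbf{Step 4.} Choice of $\tau$. Let $\tau=2^j\tau_0$, where $j\in\N_0$ is maximal with $2^j\le2^{-5i/6}/\bl$. If there is no such $j$, let $j=0$. In either case $\tau R\ge2^{i/6}/2$, so the exponential in \eqref{eq:exp} is $\lesssim2^{-5i/8}$. If $j=0$, the left-hand side of \eqref{eq:M-M} vanishes. If $j\ge1$, then $(\bl\tau)^{3/4}\lesssim2^{-5i/8}$. Adding \eqref{eq:W-M}, \eqref{eq:M-M}, and \eqref{eq:exp} proves \eqref{eq:loc} with $b=1/2$.
\end{proof}

\section{Uniform error bounds}\label{sec:main}
We can now prove the main result. Recall that the kernel is given by $\phi_{D,k}$ with $D\ge d$ and $k\ge1$, and that $\beta=\lfloor D/2\rfloor-(d-1)/2$.

\begin{theorem}\label{thm:main}
Let $\Omega_X,\Omega_Y\subset\R^d$ be bounded Lipschitz domains, and let $A:\Omega_X\to\Omega_Y$ be a map of class $H^\sigma$ and of type $c$. Suppose that either
\begin{enumerate}
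\item[(a)] $\Omega'=\Omega_X$ and $b=\min\{\beta,c/2,1/2\}$, or
\item[(b)] $\Omega'\subset\Omega_X$ is compact and $b=\min\{\beta,c/2\}$.
\end{enumerate}
Then there are $C,h_0>0$ such that, for all sets of centers $\calX\subset\Omega_X$ and $\calY\subset\Omega_Y$ with fill distances at most $h_0$,
\begin{align*}
\|\K-\hK\|_{\calN(\Omega_Y)\to C_b(\Omega')}&\le C\,h_\calX^{k+1/2+b}\,q_\calX^{-c/2},\\
\|\K-\hK^\calY\|_{\calN(\Omega_Y)\to C_b(\Omega')}&\le C\,h_\calX^{k+1/2+b}\,q_\calX^{-c/2}+C\,h_\calY^{k+1/2}.
\end{align*}
\end{theorem}
\begin{proof}
Let $\|f\|_{\calN(\Omega_Y)}\le1$, $g=\K f$, and $x\in\Omega'$. We have to estimate $e(g)=(\K f-\hK f)(x)$.

\smallskip\noindent\textbf{Step 1.} Reduction to blocks. Choose $n$ with $q/(4\sqrt d)<2^{-n}\le q/(2\sqrt d)$. Let $g_n=u_0+\dots+u_n$ be as in Lemma~\ref{lem:decomp}. Each cube of $\calD_n$ contains at most one center, so
\[
\sum_{y\in\calX}(g-g_n)(y)\,\zeta\big(2^n(\cdot-y)\big)
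\]
is a block of level $n$ with coefficients $C\gamma_Q(g)$. We add it to $u_n$ and call the resulting sum $\tilde g=u_0+\dots+u_n$. Then $\tilde g=g$ on $\calX$. Since $\gamma_Q(g)\lesssim1$, also $|g-\tilde g|\lesssim q^s$ on $\Omega$. Using $q\le2h$ and $b\le c/2$, we get
\[
|e(g)-e(\tilde g)|\lesssim q^s\lesssim h^{s+b}q^{-c/2}.
\]

\smallskip\noindent\textbf{Step 2.} The case $b=0$. If $c\ge1$, Proposition~\ref{prop:koop} gives $[u_j]\lesssim2^{jc/2}$, and so $\|\tilde g\|_\sigma\lesssim q^{-c/2}$. If $c=0$, we note that for $j\le j'$,
\[
|\jp{u_j,u_{j'}}_\Phi|\lesssim\|u_j\|_{\sigma+1}\|u_{j'}\|_{\sigma-1}\lesssim2^{j-j'}[u_j][u_{j'}].
\]
Hence $\|\tilde g\|_\sigma^2\lesssim\sum_j[u_j]^2\lesssim1$. In both cases, \eqref{eq:power} gives $|e(\tilde g)|\lesssim h^sq^{-c/2}$.

\smallskip\noindent\textbf{Step 3.} The case $b>0$. Now $1/2\le b\le c/2<\sigma$, and Proposition~\ref{prop:loc} applies. Fix $j\le n$, and put $\ell=2^{-j}$ and $\bl=\max\{\ell,h\}$. Split $u_j=\sum_{i\ge0}u_{j,i}$, where for $i\ge1$ the block $u_{j,i}$ collects the cubes with
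\[
2^i\bl\le\dist(x,3Q)<2^{i+1}\bl,
\]
and $u_{j,0}$ collects the remaining ones. Only indices with $2^i\bl\lesssim1$ occur, and $[u_{j,i}]\lesssim(2^i\bl/\ell)^{c/2}$ by \eqref{eq:energy}. Therefore
\begin{align*}
|e(u_j)|&\lesssim h^s(h/\bl)^{1/8}(\bl/\ell)^{c/2}\sum_{2^i\lesssim1/\bl}\Big(2^{ic/2}\,\bl^{\,b}+2^{i(c/2-b)}2^{-i/8}\Big)\\
&\lesssim h^s(h/\bl)^{1/8}\,\bl^{\,b}\,\ell^{-c/2}.
\end{align*}
For $\ell\ge h$, this is at most $h^{s+b-c/2}(h/\ell)^{1/8}$. For $q\lesssim\ell<h$, it equals $h^{s+b}\ell^{-c/2}$. Both sequences are geometric, and so $|e(\tilde g)|\lesssim h^{s+b}q^{-c/2}$. This proves the first estimate.

\smallskip\noindent\textbf{Step 4.} The second approximant. As in \cite{KPSSW}, write
\[
\K-\hK^\calY=\K(I-S_\calY)+(\K-\hK)S_\calY .
\]
The operator $S_\calY$ is an orthogonal projection in $\calN(\Omega_Y)$, and $\K$ does not increase the supremum norm. The second estimate thus follows from the first one and from \eqref{eq:samp} on $\Omega_Y$.
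\end{proof}

For $c=0$, the separation distance drops out, and we recover \eqref{eq:old} for $k\ge1$. For singular maps, we single out the following cases.

\begin{corollary}\label{cor:main}
Let $A:\Omega_X\to\Omega_Y$ be any map of class $H^\sigma$, and let the centers be quasi-uniform.
\begin{enumerate}
\item[(a)] If $D=d$, then
\[
\|\K-\hK\|_{\calN(\Omega_Y)\to C_b(\Omega_X)}\le Ch^{k+1/2-\lfloor(d-1)/2\rfloor}.
\]
In particular, \eqref{eq:old} holds if $d\le2$.
\item[(b)] If $\rank DA\ge d-1$ on $\overline{\Omega_X}$, and if $d$ is even or $D>d$, then \eqref{eq:old} holds.
\item[(c)] If $D\ge2d-2$, then $\|\K-\hK\|_{\calN(\Omega_Y)\to C_b(\Omega')}\le Ch^{k+1/2}$ for every compact $\Omega'\subset\Omega_X$.
\end{enumerate}
\end{corollary}

\begin{remark}
Quasi-uniformity can be arranged after the data have been collected. A maximal $h$-separated subset of $\calX$ has fill distance at most $2h$. Hence the rates in Corollary~\ref{cor:main} are available for arbitrary snapshots, in terms of their fill distance alone, if kEDMD is run on such a subset.
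\end{remark}

\section{Examples showing sharpness}\label{sec:sharp}
The exponent $k+1/2$ cannot be exceeded in any type, since the identity is of every type. Indeed, for $A=\mathrm{id}$ and $0<r=\dist(x,\calX)\le1$, the observable $\zeta((\cdot-x)/r)$ has norm $\lesssim r^{-s}$ and error one at $x$.

It remains to show that the loss in \eqref{eq:new} occurs when $c/2>\beta$. The kernel is singular on the unit sphere, and this focuses radial oscillations on that sphere at its center, much as in Pinsky's phenomenon for Fourier inversion \cite{Pin}. A singular map can produce such oscillations from observables of small norm.

\begin{theorem}\label{thm:sharp}
Let $c$ be an integer with $2\beta<c\le d-1$, and let $\Omega_X$ contain the closed unit ball. There are a map $A\in C^\infty(\R^d;\R^d)$ with $\rank DA\ge d-c$ everywhere and, for all small $H>0$, sets $\calX\subset\Omega_X$ with $h_\calX\asymp q_\calX\asymp H$, such that
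\[
\sup_{\|f\|_{\calN(\Omega_Y)}\le1}\big|(\K f-\hK f)(0)\big|\gtrsim H^{k+1/2+\beta-c/2}
\]
for every bounded Lipschitz domain $\Omega_Y\supset A(\Omega_X)$. If $c=d-1$, the same estimate holds for $A(x)=(|x|^2,0,\dots,0)$.
\end{theorem}
\begin{proof}
We use parameters $L\ge8$ and $\varepsilon,\vartheta\in(0,1)$, which are fixed in this order. The number $H$ is small depending on all three. Implicit constants are independent of a parameter until it has been fixed.

Let $\calX$ be a maximal $\varepsilon H$-separated subset of $\Omega\setminus B(0,LH)$. Then $q\ge\varepsilon H$ and $LH\le h\le(L+1)H$. Let $e$, $G$, and $\zeta_R$ refer to $x=0$. We apply Lemma~\ref{lem:tail} with $b=\beta$ and $R=\delta=1/8$.

\smallskip\noindent\textbf{Step 1.} A radial wave. Let $N=\kappa+d$ with $\kappa$ from \eqref{eq:kappa}, and note that $N\ge2\sigma\in\N$. Choose $\varphi\in C_c^\infty(-1,1)$ with $\varphi^{(d-1)}(0)\ne0$, and put
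\[
\psi(y)=H^{-1}\varphi^{(N)}\Big(\frac{|y|-1}H\Big)|y|^{1-d},\qquad w=\Phi*\psi .
\]
The function $w$ is smooth, radial, and supported in $B(0,3)$. Integrating by parts $j$ times in the radial variable against a test function gives $\|\psi\|_{-j}\lesssim H^{j-1/2}$ for integers $0\le j\le N$. By Lemma~\ref{lem:fourier},
\begin{equation}\label{eq:wnorm}
\|w\|_j\lesssim H^{2\sigma-j-1/2},\qquad j=0,\dots,2\sigma .
\end{equation}
The function $(1-\zeta_{1/8})G$ vanishes on $\calX\cup B(0,1/16)$, and hence on a finite subset of $\Omega$ with fill distance at most $\varepsilon H$. It equals $G$ on $\supp\psi\subset\Omega$. Thus \eqref{eq:samp}, \eqref{eq:tail}, and \eqref{eq:kappa} give
\begin{equation}\label{eq:ew}
|e(w)|=\Big|\int G\psi\Big|\lesssim(\varepsilon H)^\sigma(LH)^{s+\beta}H^{-1/2}=\varepsilon^\sigma L^{s+\beta}H^\kappa .
\end{equation}

\smallskip\noindent\textbf{Step 2.} The focus. We claim that
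\begin{equation}\label{eq:focus}
|w(0)|\asymp H^\kappa,\qquad|\partial^\alpha w(z)|\lesssim H^N|z|^{-d-|\alpha|}\quad(4H\le|z|\le\tfrac12,\ |\alpha|\le m).
\end{equation}
For $t>0$ we can write $\phi(t)=(1-t^2)_+^\kappa\,a(1-t^2)$, where $a$ is smooth on $(-\infty,1)$ and $a(0)\ne0$. The first claim follows from
\[
\frac{w(0)}{|\mathbb S^{d-1}|}=\int\varphi^{(N)}(t)\,\phi(1+Ht)\,dt=a(0)(2H)^\kappa\,\kappa!\,\varphi^{(d-1)}(0)+O(H^{\kappa+1}).
\]
For the second, let $r=|z|\le1/2$ and $M(r,\rho)=\int_{\mathbb S^{d-1}}\Phi(z-\rho\omega)\,d\omega$. Write $\rho=1+rv$ with $|v|\le1/4$, and let $t$ be the cosine of the angle between $z$ and $\omega$. Then
\[
1-|z-\rho\omega|^2=2r\rho\,(t-t_0),\qquad t_0=\frac{2v+rv^2+r}{2\rho}\in\big[-\tfrac35,\tfrac35\big].
\]
Consequently,
\[
M(r,\rho)=|\mathbb S^{d-2}|\,(2r\rho)^\kappa\int_{t_0}^1(t-t_0)^\kappa\,a\big(2r\rho(t-t_0)\big)(1-t^2)^{(d-3)/2}\,dt .
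\]
The substitution $t=t_0+(1-t_0)t'$ shows that $M=r^\kappa M_0(r,v)$ with $M_0$ smooth on $[0,\frac12]\times[-\frac14,\frac14]$. Hence $|\partial_r^j\partial_\rho^NM|\lesssim r^{\kappa-N-j}=r^{-d-j}$ for $|\rho-1|\le r/4$. For $r\ge4H$, integration by parts gives
\[
w(z)=(-1)^NH^{N-1}\int\varphi\Big(\frac{\rho-1}H\Big)\,\partial_\rho^NM(r,\rho)\,d\rho,
\]
and \eqref{eq:focus} follows.

\smallskip\noindent\textbf{Step 3.} Removing the focus. Write $w=w_0+w_1+w_2$ with
\[
w_0=\zeta_{LH}w,\qquad w_1=(\zeta_{1/2}-\zeta_{LH})w,\qquad w_2=(1-\zeta_{1/2})w .
\]
Since $w_0$ vanishes on $\calX$, we have $e(w_0)=w(0)$. By \eqref{eq:focus} and interpolation, $\|w_1\|_\sigma\lesssim H^N(LH)^{-d/2-\sigma}$. Thus $|e(w_1)|\lesssim L^{-d}H^\kappa$ by \eqref{eq:power}. Fix $L$ so large that $|e(w_1)|\le|w(0)|/4$. Using \eqref{eq:ew}, fix $\varepsilon$ so small that $|e(w)|\le|w(0)|/4$. Then
\begin{equation}\label{eq:ew2}
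|e(w_2)|\ge|w(0)|/2 .
\end{equation}

Write $x=(x',x'')\in\R^{c+1}\times\R^{d-c-1}$, and let $w_3=\zeta(x'/(4\vartheta))\,w_2$. The Euclidean norms $|\nabla^jw_2|$ are radial and vanish on $B(0,1/4)$. The set $|x'|\le4\vartheta$ occupies a fraction $O(\vartheta)$ of every sphere of radius at least $1/4$ about the origin. By Leibniz' rule and \eqref{eq:wnorm},
\[
\|w_3\|_j\le(C\vartheta^{1/2}+C_\vartheta H)\,H^{2\sigma-j-1/2},\qquad j\in\{0,m\}.
\]
For small $H$, interpolation and \eqref{eq:far} yield $|e(w_3)|\lesssim H^{s+\beta}\|w_3\|_\sigma\lesssim\vartheta^{1/2}H^\kappa$. In view of \eqref{eq:focus} and \eqref{eq:ew2}, we can fix $\vartheta$ so small that
\begin{equation}\label{eq:ew3}
|e(w_2-w_3)|\gtrsim H^\kappa .
\end{equation}

\smallskip\noindent\textbf{Step 4.} The map and the observable. Define
\[
A(x)=\big(|x|^2,\ x'',\ \zeta(x'/\vartheta)\,x_1,\ 0,\dots,0\big)\in\R^d .
\]
Where $x'\ne0$, the components $(|x|^2,x'')$ have rank $d-c$. Where $x'=0$, the components $(x'',\zeta(x'/\vartheta)x_1)$ have rank $d-c$.

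We have $w_2(x)=F(|x|^2)$ with $F$ supported in $[1/16,9]$. Polar coordinates give $\|F\|_{H^j(\R)}\lesssim\|w\|_j$ for integers $j\ge0$. By \eqref{eq:wnorm} and interpolation,
\[
\|F\|_{H^{\sigma-c/2}(\R)}\lesssim H^{\sigma+c/2-1/2}.
\]
Write $y=(y_1,y'',y''')\in\R\times\R^{d-c-1}\times\R^c$. The trace operator $H^\sigma(\R^d)\to H^{\sigma-c/2}(\R^{d-c})$ has a bounded right inverse. Hence there is $f_0$ with
\[
f_0(y_1,y'',0)=F(y_1)\,\zeta(y''/6),\qquad\|f_0\|_\sigma\lesssim H^{\sigma+c/2-1/2}.
\]
If $c=d-1$, the variables $x''$, $y''$ and the factor $\zeta(y''/6)$ are absent. Let $\chi\in C^\infty(\R)$ vanish on $(-\infty,4\vartheta^2]$ and satisfy $\chi(|x'|^2)=1-\zeta(x'/(4\vartheta))$. Put $f(y)=\chi(y_1-|y''|^2)f_0(y)$. Then $\|f\|_{\calN(\Omega_Y)}\lesssim\|f_0\|_\sigma$.

Moreover, $f\circ A=w_2-w_3$. Indeed, both sides vanish if $|x'|<\vartheta$, and otherwise $A(x)=(|x|^2,x'',0)$. By \eqref{eq:ew3} and \eqref{eq:kappa}, the supremum in the theorem is
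\[
\gtrsim H^{\kappa-\sigma-c/2+1/2}=H^{s+\beta-c/2}.
\]
If $c=d-1$ and $A(x)=(|x|^2,0,\dots,0)$, then $f_0\circ A=w_2$, and \eqref{eq:ew2} gives the same bound.
\end{proof}

\begin{remark}
For $c=d-1$, the condition $2\beta<c$ is equivalent to $D<2d-2$. Thus both the exponent in Corollary~\ref{cor:main}(a) and the threshold in Corollary~\ref{cor:main}(c) are optimal. If $D=d\ge2k+3$, the exponent is negative. By the uniform boundedness principle, there is then a single observable in $\calN(\Omega_Y)$ whose kEDMD predictions for the quadratic map are unbounded along a quasi-uniform sequence of centers.
\end{remark}

\section{Conclusions}\label{sec:concl}
Uniform error bounds for kEDMD require neither invertible dynamics nor an invariant native space. Without invariance, however, the native space no longer determines the rate. The worst-case exponent \eqref{eq:new} depends on the corank of the dynamics and on the order to which the kernel vanishes at the edge of its support. Raising this order restores the full interior rate and changes neither the native space nor the sparsity pattern of the kernel matrices.

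We have not treated $k=0$, and we do not claim that the dependence on $h/q$ in Theorem~\ref{thm:main} is optimal. The lower bound concerns domains that contain a full support ball of the kernel. If $\beta>1/2$ and $c\ge2$, our estimate up to the boundary is weaker than the interior one, and we leave the exact boundary rate open. This gap does not occur for the kernel $\phi_{d,k}$ of \cite{KPSSW}.

\appendix
\section{The Fourier transform of the Wendland functions}\label{app:fourier}
\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
By \cite[Theorem~10.35]{Wend}, the Fourier transform of $\phi(|\cdot|)$ on $\R^D$ is comparable to $\jp\xi^{-(D+2k+1)}$. Integrating out $D-d$ variables gives $\wh\Phi\asymp\jp\xi^{-2\sigma}$. If $\beta=0$, then (a) holds with $\Lambda_0=0$. So let $\beta>0$, that is, $\beta\ge1/2$.

The function $\zeta\Phi$ is the product of $\zeta$ and a polynomial in $|y|$. Since $\Phi\in C^{2k}(\R^d)$, this polynomial contains no odd power below $2k+1$. Even powers contribute Schwartz functions. At infinity, the Fourier transform of $\zeta|y|^{2k+1+2j}$ is a multiple of $|\xi|^{-2\sigma-2j}$ up to a rapidly decreasing term.

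For $(1-\zeta)\Phi$ we use polar coordinates. For large $|\xi|$, the Fourier transform of the surface measure of $\mathbb S^{d-1}$ equals $\sum_\pm\mathrm e^{\pm\mathrm i|\xi|}b_\pm(|\xi|)$ with symbols $b_\pm$ of order $-(d-1)/2$ \cite[Chapter~VIII]{St93}. The radial profile vanishes near $0$ and has a zero of order $\kappa$ at $1$. Hence $\kappa+1$ integrations by parts in the radial variable give the bound $C|\xi|^{-\kappa-1-(d-1)/2}=C|\xi|^{-2\sigma-\beta}$. Altogether,
\[
\wh\Phi(\xi)=p(\xi)+O(|\xi|^{-2\sigma-\beta}),\qquad p(\xi)=\sum_{j\ge0}a_j|\xi|^{-2\sigma-2j},
\]
as $|\xi|\to\infty$, where the sum is finite. The lower bound on $\wh\Phi$ forces $a_0>0$, and (b) follows.

For (a), let $\Lambda_0$ be a smooth radial function that equals $1/p$ for large $|\xi|$. Then $\Lambda_1=1/\wh\Phi-\Lambda_0$ has the stated bound, and $|\partial^\alpha\Lambda_0|\le C_\alpha\jp\xi^{2\sigma-|\alpha|}$ for all $\alpha$. The kernel of such a symbol is bounded by $C|y|^{-d-2\sigma}$ away from the origin \cite[Chapter~VI, \S4]{St93}.
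\end{proof}

\section{A regularity estimate on Lipschitz domains}\label{app:shift}
Gaining almost half a derivative on a Lipschitz domain by translating along an interior cone is a known device, see Savar\'e \cite{Sav}. We use an averaged form of it that is uniform in $\tau$.

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
By the uniform cone property, there are $t_0>0$, finitely many real $\chi_j\in C_c^\infty(\R^d)$ with $\sum_j\chi_j=1$ on $\Omega$, and nonempty open sets $\Sigma_j\subset\mathbb S^{d-1}$ such that
\[
y+t\omega\in\Omega\qquad\text{for }y\in\Omega\cap\supp\chi_j,\quad\omega\in\Sigma_j,\quad0\le t\le t_0 .
\]
Fix $j$ and drop the index. Define a finite measure $\rho$ by
\[
\rho(v)=\int_\Sigma\int_0^{t_0}v(t\omega)\,\mathrm e^{-\tau t}\,t^{2\theta-1}\,dt\,d\omega .
\]
Then $\wh\rho(\xi)=\int_\Sigma J(\tau+\mathrm i\omega\cdot\xi)\,d\omega$, where, for $\re z>0$,
\[
J(z)=\int_0^{t_0}\mathrm e^{-zt}t^{2\theta-1}\,dt=\Gamma(2\theta)z^{-2\theta}+O(|z|^{-1}).
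\]
The error term comes from one integration by parts on $[t_0,\infty)$. Since $2\theta<1$ and $\re z^{-2\theta}\ge\cos(\pi\theta)|z|^{-2\theta}$, we have $\re J(z)\asymp|J(z)|\asymp|z|^{-2\theta}$ for $\re z\ge\tau_0$, if $\tau_0$ is large. Furthermore, $|\omega_1|^{-2\theta}$ is integrable on $\mathbb S^{d-1}$, so $\int_\Sigma|\tau+\mathrm i\omega\cdot\xi|^{-2\theta}d\omega\asymp\jp\xi_\tau^{-2\theta}$. Therefore
\begin{equation}\label{eq:rho}
\re\wh\rho(\xi)\asymp|\wh\rho(\xi)|\asymp\jp\xi_\tau^{-2\theta}.
\end{equation}

Put $\nu=\chi\mu$ and $r=\Psi_\tau*\nu-\chi\,(\Psi_\tau*\mu)$. Then
\[
\wh r(\xi)=(2\pi)^{-d}\int\wh\chi(\xi-\eta)\big(\wh\Psi_\tau(\xi)-\wh\Psi_\tau(\eta)\big)\wh\mu(\eta)\,d\eta .
\]
The mean value theorem and the inequality $\jp\xi_\tau\le(1+|\xi-\eta|)\jp\eta_\tau$ give
\[
\jp\xi_\tau^{\sigma-\theta}\,|\wh\Psi_\tau(\xi)-\wh\Psi_\tau(\eta)|\lesssim\tau^{-1}\jp{\xi-\eta}^{3\sigma+2}\jp\eta_\tau^{-\sigma-\theta}.
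\]
By Young's inequality, $\|r\|_{\sigma-\theta,\tau}\lesssim\tau^{-1}\|\mu\|_{-\sigma-\theta,\tau}$.

The measure $\rho*\nu$ is concentrated in $\Omega$, where $\Psi_\tau*\nu=\chi w+r$. All these functions are continuous, because $\sigma-\theta>d/2$. Using \eqref{eq:rho} twice, we obtain
\[
\|\nu\|_{-\sigma-\theta,\tau}^2\lesssim(\rho*\nu)(\Psi_\tau*\nu)=(\rho*\nu)(\chi w+r)\lesssim\|\nu\|_{-\sigma-\theta,\tau}\,\|\chi w+r\|_{\sigma-\theta,\tau}.
\]
Hence $\|\chi_j\mu\|_{-\sigma-\theta,\tau}\lesssim\|w\|_{\sigma-\theta,\tau}+\tau^{-1}\|\mu\|_{-\sigma-\theta,\tau}$ for each $j$. We sum over $j$ and enlarge $\tau_0$ so that the last term can be absorbed into the left-hand side.
\end{proof}

\end{document}
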